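# The sample complexity of information bottleneck is set by its trivial solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Information bottleneck (IB) compresses a random variable $X$ into a variable $T$ that remains informative about $Y$. Kolchinsky, Tracey and Van Kuyk showed that when $Y$ is a function of $X$, the IB curve is attained by trivial variables, which copy with some probability and erase otherwise. We show that such variables also govern IB on finite data, however noisy $Y$ is, and we use them to determine its sample complexity. For polynomially related alphabets, estimating the IB curve at rate $r$ to accuracy $\delta<r/2$ takes

$$\big(|\mathcal X|+|\mathcal Y|\,|\mathcal X|^{1-2\delta/r}\big)^{1+o(1)}$$

samples. Finding a $\delta$-optimal encoder takes the same number with $\delta/r$ in place of $2\delta/r$. The upper bounds come from a formula for the sampling error that holds for every distribution and for all encoders at once. For weakly dependent variables, the formula also gives the empirical IB curve itself. With near-uniform marginals, that curve follows the true one up to an explicit slope and then continues along a straight line of trivial solutions.

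## 1 Introduction

The *information bottleneck* (IB) method (Tishby et al., 1999) asks how much a compressed description of $X$ can reveal about $Y$. The description is a bottleneck variable $T$, drawn from an encoder $q(t|x)$. The best trade-off between compression and prediction is the *IB curve*,

$$F(r):=\max_T\; I(Y;T)\quad\text{s.t.}\quad I(X;T)\le r, \tag{1}$$

and optimal encoders are usually sought by maximizing the *IB Lagrangian* $I(Y;T)-\beta I(X;T)$.

In applications, (1) is solved for the empirical distribution of $n$ samples, such as a table of word counts in documents (Slonim & Tishby, 2000). The table has $|\mathcal X||\mathcal Y|$ cells, and most are typically empty. A long-standing hope is that compression makes this harmless. Shamir et al. (2010) bounded the sampling error in terms of, among other things, the number of outcomes of $T$ (see also Vera et al., 2018). Still & Bialek (2004) expanded the error in $1/n$ and proposed a correction proportional to $|\mathcal Y|e^{I(X;T)}/n$. Tishby & Zaslavsky (2015) likewise treated $e^{I(X;T)}$ as an effective number of outcomes. On this view, the first few bits of the IB curve can be learned long before the table fills up.

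Kolchinsky et al. (2019) studied a different difficulty. They found that when $Y=f(X)$, the IB curve is piecewise linear, the Lagrangian cannot explore it, and a randomly erased copy of $Y$ is optimal all along its rising part. They regarded sampling error as a separate matter.

In this paper we show that the two difficulties have the same cause. Write $N=|\mathcal X|$ and $M=|\mathcal Y|$, and define

$$s:=\max\left\{0,\ \frac{\log(NM/n)}{\log N}\right\}. \tag{2}$$

Undersampling can inflate $I(X;Y)$ by about $\log(NM/n)$, while a copy of $X$ costs about $\log N$. A variable that copies $X$ with small probability therefore gains $s$ units of spurious prediction per unit of rate, even at a rate of one bit. We prove that once $n$ is polynomially larger than each alphabet, no encoder overfits at a higher rate, for any distribution. We then establish three caveats. The first two concern weakly dependent variables with near-uniform marginals, and the third concerns the worst case.

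1. The empirical IB Lagrangian has a sharp threshold at $n=MN^{1-\beta+o(1)}$. With more samples its maximizers are nearly optimal. With fewer, they all memorize the input.
2. Once the slope of the true curve falls below $s$, trivial solutions are optimal on the empirical curve. Further rate raises the apparent prediction and leaves the true prediction unchanged.
3. No method can avoid this error for all distributions. The minimax error in estimating $F(r)$ is $sr/2+o(1)$, and the minimax loss of a learned encoder is $sr+o(1)$.

Estimating the single number $I(X;Y)$ is known to take about $NM/\log(NM)$ samples (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). Our lower bounds adapt the moment-matching method of that literature, in a form close to that of Raskhodnikova et al. (2009). To our knowledge, matching bounds for the IB curve at a fixed rate have not appeared before, nor has the shape of the empirical curve. Linear segments are known for some highly symmetric noisy channels (Witsenhausen & Wyner, 1975; Benger et al., 2023). Our results concern global optima and are independent of the computational hardness of IB (Bruno & Vaccaro, 2026).

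Section 2 gives the formula for the sampling error, and Section 3 derives the empirical curve. Sections 4–6 treat the three caveats, and Section 7 works through an example. The longer proofs are in the appendices.

## 2 Finite samples and IB

Let $p$ be any distribution on $\mathcal X\times\mathcal Y$, with $N\ge2$, and let $\bar p$ be the empirical distribution of $n$ independent samples. A bar, as in $\bar I$ and $\bar F$, means that a quantity is computed from $\bar p$. Logarithms are natural, and sums omit outcomes of probability zero.

An encoder may have any finite number of outcomes. The maximum in (1) is attained and $F$ is concave (Witsenhausen & Wyner, 1975). Since $0\le F(r)\le r$, both $F$ and $\bar F$ are 1-Lipschitz.

Except in Theorem 5, we fix $c\in(0,1)$ and assume

$$N,\,M\le n^{1-c}. \tag{3}$$

Each marginal is then well sampled, although the joint table need not be. We set

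$$L:=\log n,\qquad \epsilon:=\frac{\log L}{L}.$$

Throughout, $n$ is large, and constants in $O(\cdot)$ depend only on $c$ unless stated otherwise.

For an encoder $q$, define

$$\Gamma(T):=\mathbb E\log\left(1+\frac{q(T|X)}{n\,p(T,Y)}\right), \tag{4}$$

where the expectation is under the true law $p(x,y)q(t|x)$. The fraction compares the weight that one sample puts on its own cell $(t,y)$ with the true weight of that cell.

**Theorem 1.** *For every $p$, with probability at least $1-1/n$, all encoders simultaneously satisfy*

$$\bar I(X;T)=I(X;T)+O(\epsilon),$$

$$\bar I(Y;T)=I(Y;T)+\Gamma(T)+O(\epsilon)\big(1+I(X;T)\big). \tag{5}$$

*Moreover, every encoder satisfies*

$$0\le\Gamma(T)\le s\,I(X;T)+O(\epsilon)\big(1+I(X;T)\big). \tag{6}$$

The proof is in Appendix A. The encoder may be chosen after seeing the data, and its number of outcomes is unrestricted. From here through Section 5 we work on the event of Theorem 1. On that event, for all $r$,

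$$F(r)-O(\epsilon)(1+r)\ \le\ \bar F(r)\ \le\ F(r)+sr+O(\epsilon)(1+r). \tag{7}$$

The fraction in (4) also appears in the leading term of Still & Bialek's expansion. If $T$ has $k$ outcomes, its mean is at most $kM/n$, so

$$\Gamma(T)\le kM/n. \tag{8}$$

The next section shows that $k$ cannot be replaced by $e^{I(X;T)}$.

## 3 The IB curve when the distribution is undersampled

We first extend the trivial solutions of Kolchinsky et al. Given a bottleneck variable $T$ and a function $\alpha:\mathcal X\to[0,1]$, let $T_\alpha$ be a marked copy of $X$ with probability $\alpha(X)$, and let it equal $T$ otherwise. Define the cost and the spurious gain of copying $x$,

$$\ell(x):=\log\frac1{p(x)},\qquad \gamma(x):=\sum_y p(y|x)\log\left(1+\frac1{n\,p(x,y)}\right).$$

Writing $\mathbb E[\cdot]$ for averages over $X\sim p$, Appendix B verifies that

$$I(X;T_\alpha)\le I(X;T)+\mathbb E[\alpha(\ell+1)],\qquad I(Y;T_\alpha)\ge I(Y;T),\qquad \Gamma(T_\alpha)\ge\mathbb E[\alpha\gamma]. \tag{9}$$

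The gain available from copying at cost $\rho$ is the value of a fractional knapsack problem,

$$G(\rho):=\max_\alpha\big\{\mathbb E[\alpha\gamma]:\ \mathbb E[\alpha\ell]\le\rho\big\}.$$

We measure the strength of the true dependence by

$$\kappa:=\max_x D\big(p(Y|x)\,\|\,p(Y)\big).$$

**Theorem 2.** *For every $p$ and all $r\ge0$,*

$$-O(\epsilon)(1+r)\ \le\ \bar F(r)-\max_{0\le\rho\le r}\big[F(r-\rho)+G(\rho)\big]\ \le\ O(\epsilon+\kappa/L)(1+r).$$

Thus, whenever $\kappa=o(\log n)$, the empirical curve is obtained by dividing the rate between a true optimum and trivial copying. The upper bound rests on a decomposition that applies to every encoder.

**Lemma 1.** *For every $T$ there are a bottleneck variable $T^\circ$ and a number $\rho\ge0$ such that, up to errors of size $O(\epsilon+\kappa/L)(1+I(X;T))$,*

$$I(X;T^\circ)+\rho\le I(X;T),\qquad I(Y;T^\circ)=I(Y;T),\qquad \Gamma(T)\le G(\rho).$$

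Both statements are proved in Appendix B.

The curve takes a simple form for near-uniform marginals. Call $p$ *balanced* if, for a fixed constant $K$,

$$1/K\le Np(x)\le K,\qquad Mp(y)\le K,\qquad \kappa\le K.$$

For balanced problems our constants may depend on $K$.

Suppose that $p$ is balanced and $n<NM$, so that $N>n^c$. Then $\ell(x)=\log N+O(1)$ and $H(Y|X=x)\ge\log(M/K)-K$. Also, using Jensen's inequality for the upper bound,

$$H(Y|X=x)-\log(np(x))\ \le\ \gamma(x)\ \le\ \log\left(1+\frac M{np(x)}\right). \tag{10}$$

Hence $\gamma(x)=s\log N+O(1)$, and

$$G(\rho)=s\min\{\rho,\log N\}+O(\rho/L). \tag{11}$$

Let $r_s$ maximize $F(r)-sr$. Theorem 2 and the concavity of $F$ give, for $r\le\log N$,

$$\bar F(r)=O(\epsilon)(1+r)+\begin{cases}F(r), & r\le r_s,\\ F(r_s)+s\,(r-r_s), & r\ge r_s.\end{cases} \tag{12}$$

The empirical curve leaves the true one along its supporting line of slope $s$.

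In the next two sections, $n\to\infty$ along a sequence of balanced problems in which $s$ converges to a positive limit. We denote the limit by $s$ as well. Equations (11) and (12) then hold with errors $o(\rho)$ and $o(1+r)$.

## 4 Issue 1: The IB Lagrangian memorizes below a sharp threshold

**Corollary 1.** *Fix $\beta\ge0$, and let $T$ be any maximizer of $\bar I(Y;T)-\beta\bar I(X;T)$.*

*(a) If $\beta<s$, then $I(X;T)=(1-o(1))\log N$.*

*(b) If $\beta>s$, then $I(X;T)=O(1)$, and $T$ maximizes the true IB Lagrangian up to $o(1)$.*

*Proof.* Since $I(Y;T)\le K$, Theorem 1 bounds the empirical Lagrangian of any encoder by

$$K+o(1)+(s-\beta+o(1))\,I(X;T). \tag{13}$$

The variable $T=X$ has $\Gamma(T)=\mathbb E[\gamma]$, so its empirical Lagrangian is $(s-\beta+o(1))\log N$. Comparing this with (13) proves (a).

For (b), the maximum is nonnegative, so (13) forces $I(X;T)=O(1)$. Let $V$ be the maximum of the true Lagrangian. A true maximizer has rate at most $K/\beta$, so its empirical value is at least $V-o(1)$. By Lemma 1 and (11), the empirical value of $T$ is at most

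$$I(Y;T^\circ)-\beta I(X;T^\circ)-(\beta-s)\rho+o(1)\ \le\ V-(\beta-s)\rho+o(1).$$

Therefore $\rho=o(1)$ and $\Gamma(T)=o(1)$. By (5), the true value of $T$ is $V-o(1)$. ∎

The equation $\beta=s$ is the same as $n=MN^{1-\beta}$. As $\beta$ crosses this value, the rate jumps from $O(1)$ to nearly $\log N$. The failure that Kolchinsky et al. found for deterministic labels therefore occurs even when $X$ and $Y$ are independent.

## 5 Issue 2: Past a critical rate, the optimal solutions are trivial

Let $T$ be a true optimum at rate $r_s$. For $r_s\le r\le\log N$, take the constant $\alpha=(r-r_s)/\log N$. By (5) and (9), the variable $T_\alpha$ attains (12) up to its error term. At bounded rates, no other empirical optimum has learned more.

**Corollary 2.** *Suppose that $F$ does not vary along the sequence and that $r_s$ is the unique maximizer of $F(r)-sr$. Fix $r\ge r_s$. If $\bar I(X;T)\le r+o(1)$ and $\bar I(Y;T)\ge\bar F(r)-o(1)$, then*

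$$I(Y;T)\to F(r_s).$$

*Proof.* By (12), Theorem 1, Lemma 1 and (11),

$$F(r_s)+s(r-r_s)-o(1)\ \le\ \bar I(Y;T)\ \le\ I(Y;T^\circ)+s\big(r-I(X;T^\circ)\big)+o(1).$$

So $T^\circ$ maximizes the true Lagrangian at $\beta=s$ up to $o(1)$. Uniqueness gives $I(X;T^\circ)\to r_s$, and hence $I(Y;T^\circ)\to F(r_s)$. Lemma 1 transfers this limit to $T$. ∎

The squared-IB functional of Kolchinsky et al. and its convex generalizations (Rodríguez-Gálvez et al., 2020) select points on the empirical curve, so they are subject to the same ceiling.

The corollary also applies to the layers of a network. Two layers on the empirical curve, at fixed rates $r_1>r_2\ge r_s$, differ in training prediction by $s(r_1-r_2)+o(1)$. Their true predictions agree up to $o(1)$, so the apparent trade-off is an effect of sampling.

For weakly dependent variables there is a remedy, which does not require near-uniform marginals.

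**Theorem 3.** *For any $p$ and $r$, let $T$ maximize $\bar I(Y;T)$ subject to $\bar I(X;T)\le r$, among encoders with at most $n^{3c/4}$ outcomes. Then both $\bar I(Y;T)$ and $I(Y;T)$ equal $F(r)+O(\epsilon+\kappa/L)(1+r)$.*

The proof is in Appendix B. Hirche & Winter (2020) give a different approximation of $F$ by encoders with few outcomes, with a bound in terms of $|\mathcal Y|$.

## 6 Issue 3: No method avoids the error for all distributions

The remedy discards the gain from copying inputs. When $\kappa$ is of order $\log n$, that gain may be real, and the sample cannot reveal whether it is.

**Theorem 4.** *Fix $r>0$, and let $n\to\infty$ under (3).*

*(a) For every $p$, with probability $1-o(1)$, the estimate $\bar F(r)-sr/2$ is within $sr/2+o(1)$ of $F(r)$. For every estimator there is a $p$ on which its error is at least $sr/2-o(1)$ with probability at least $1/2-o(1)$.*

*(b) For every $p$, with probability $1-o(1)$, an empirical optimum at rate $r-\sqrt\epsilon$ satisfies $I(X;T)\le r$ and $I(Y;T)\ge F(r)-sr-o(1)$. For every learning algorithm there is a $p$ on which, with probability $1-o(1)$, its output has either $I(X;T)>r$ or $I(Y;T)\le F(r)-sr+o(1)$.*

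The positive statements follow from Theorem 1 and (7). The lower bounds are proved in Appendix C. They allow randomization and unlimited computation.

Let $n_{\rm est}$ be the least sample size at which some method estimates $F(r)$ within $\delta$, with probability at least $2/3$, for every $p$. Let $n_{\rm learn}$ be the corresponding size for finding an encoder with $I(X;T)\le r$ and $I(Y;T)\ge F(r)-\delta$.

**Theorem 5 (sample complexity of IB).** *Fix $r>0$ and $a\ge0$. Let $N\to\infty$ with $M=N^{a+o(1)}$ and $M\ge e^r$. Then, for fixed $\delta$,*

$$n_{\rm est}=\big(N+MN^{1-2\delta/r}\big)^{1+o(1)}\quad\text{if }0<\delta<r/2,$$

$$n_{\rm learn}=\big(N+MN^{1-\delta/r}\big)^{1+o(1)}\quad\text{if }0<\delta<r.$$

*Proof.* Put $\omega=2\delta/r$ for estimation and $\omega=\delta/r$ for learning, so that $0<\omega<1$. Take $n=\lfloor N^b\rfloor$ with $b>\max\{1,a\}$. Then (3) holds for some $c$, and $s\to\max\{0,a+1-b\}$. By Theorem 4, the task is possible if $b>a+1-\omega$ and impossible if $b<a+1-\omega$.

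Since $a+1-\omega>a$, this proves the upper bounds. It also proves the lower bounds when $a+1-\omega>1$, because samples can always be discarded. In the remaining case we need a lower bound of $N^{1-o(1)}$, which is Lemma 6 in Appendix C. ∎

As $\delta/r$ decreases, the exponent approaches that of the full table, $NM$, however strong the compression.

## 7 A worked example: two topics

Take $N$ documents and $N$ words, each divided equally between two topics. Fix $\lambda\in(0,1)$, and set $p(x,y)=(1\pm\lambda)/N^2$, with the plus sign when the topics agree. This problem is balanced. The topics are sufficient statistics, so $F$ is the IB curve of a binary symmetric channel for every $N$. Its slope at the origin is $\lambda^2$ (Wyner & Ziv, 1973).

Let $n=\lfloor N^b\rfloor$ with $1<b<2-\lambda^2$. Then $s\to2-b>\lambda^2$, so $r_s=0$. By (12), the empirical curve at any fixed rate is $sr+o(1)$, as it would be with no topics at all. By Corollary 2, every empirical optimum at that rate has $I(Y;T)\to0$.

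For $\lambda=1/2$, exact IB therefore learns nothing at bounded rates for any $1<b<7/4$. By Theorem 3, limiting the number of clusters recovers the true curve for every $b>1$.

## 8 Conclusion

The constraint $I(X;T)\le r$ limits information only on average, so it permits a rare but complete copy of the input. Kolchinsky et al. identified randomly erased copies as a defect of deterministic scenarios. We have shown that they also determine the worst-case sampling error of IB, the shape of the empirical curve for weakly dependent variables, and the number of samples that any method needs.

These results are asymptotic, and the error $\log\log n/\log n$ decays slowly. Theorem 1 covers any restricted family of encoders, but the statements about optima assume that all encoders are available. A family that cannot copy individual inputs may behave much better, as Theorem 3 illustrates.

## Appendix A: The sampling error of an arbitrary encoder

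We prove Theorem 1 in three lemmas. The first bounds $\Gamma$, the second identifies it with the mean sampling error, and the third controls the fluctuations uniformly.

Fix an encoder and write $I=I(X;T)$. Let $\Delta$ denote any quantity of size $O(\epsilon)(1+I)$, and let $u_+=\max\{u,0\}$. Under the true law, define

$$\iota:=\log\frac{q(T|X)}{p(T)},\qquad R:=\frac{e^{\iota}}{n\,p(Y|T)},\qquad \tau:=\frac{cL}4,$$

$$B:=\{\iota>\tau\},\qquad \pi:=\Pr(B),\qquad \rho:=\mathbb E[\iota;B].$$

Thus $\Gamma(T)=\mathbb E\log(1+R)$ and $\iota\le\ell(X)$. From $\mathbb E\iota=I$ and $\mathbb Ee^{-\iota}\le1$ we get $\mathbb E|\iota|\le I+2$, and

$$\pi\le\frac{I+2}{\tau},\qquad \rho\le I+\pi,\qquad \mathbb E[R;B^c]\le \frac{e^\tau M}{n}\le n^{-c/2}. \tag{A1}$$

The second bound uses $\iota\ge1-e^{-\iota}$ on $B^c$. The third uses $\mathbb E[1/p(Y|T)]\le M$.

Let $h$ be the binary entropy. For $u\in[0,1]$, and for any $Z\ge0$ with $\mathbb EZ\le1$,

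$$h(u)\le u(1+\log L)+\frac1L,\qquad \mathbb E[\log(1+Z);B]\le\pi\log L+\frac1L=\Delta. \tag{A2}$$

These follow from $u\log(1/(uL))\le1/L$ and $\log(1+Z)\le\log L+Z/L$.

We also use a standard continuity bound. If the laws of $(U,V)$ and $(U',V')$ have total variation distance at most $\zeta\le1/2$, and $U,U'$ lie in a set of size $k$, then

$$|H(U|V)-H(U'|V')|\le\zeta\log k+h(\zeta). \tag{A3}$$

To see this, couple the pairs optimally and condition on whether they agree. Conditioning lowers each entropy by at most $h(\zeta)$. The event of agreement then contributes equally to both, and its complement contributes between $0$ and $\zeta\log k$.

**Lemma 2.** $\Gamma(T)\le sI+\Delta$.

*Proof.* Let $w$ be any positive distribution on $\mathcal Y$. Factor $R$ as $e^\iota/(nw(Y))$ times $Z=w(Y)/p(Y|T)$, and note that $\mathbb EZ\le1$. Since $1+uZ\le\max\{1,u\}(1+Z)$, equations (A1) and (A2) give

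$$\Gamma(T)\le\mathbb E\big[(\iota-\log(nw(Y)))_+;B\big]+\Delta. \tag{A4}$$

Take $w$ uniform. The convex function $u\mapsto(u-\log(n/M))_+$ vanishes at $0$ and equals $s\log N$ at $\log N$. It is therefore at most $su$ between these points. Since $\iota\le\ell(X)$, on $B$ we have

$$(\iota-\log(n/M))_+\le s\iota+\log\left(1+\frac1{Np(X)}\right).$$

Apply (A2) with $Z=1/(Np(X))$, and use $\rho\le I+\pi$. ∎

Below, $\mathbf E$ is expectation over the sample with the encoder held fixed. Thus $\mathbf E\bar I(Y;T)$ is a deterministic function of the encoder. The upper bound in the next proof is a weighted form of the usual bound on the bias of plug-in entropy (Paninski, 2003).

**Lemma 3.** $\mathbf E\bar I(Y;T)=I(Y;T)+\Gamma(T)+\Delta$.

*Proof.* Since $\bar p$ is unbiased,

$$\mathbf E\bar I(Y;T)-I(Y;T)=\mathbf ED(\bar p_{TY}\|p_{TY})-\mathbf ED(\bar p_T\|p_T)-\mathbf ED(\bar p_Y\|p_Y).$$

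By data processing and the bound $D\le\chi^2$, the last two expectations are at most $N/n$ and $M/n$.

For a cell $(t,y)$, put

$$u_i=\frac{q(t|x_i)\,\mathbf 1\{y_i=y\}}{n\,p(t,y)},\qquad W=\sum_{i=1}^nu_i.$$

Then $\mathbf EW=1$, and the first expectation is $\sum_{t,y}p(t,y)\,\mathbf E[W\log W]$. Jensen's inequality, applied conditionally on $u_1$, gives

$$\mathbf E[W\log W]=n\,\mathbf E[u_1\log W]\le n\,\mathbf E[u_1\log(1+u_1)].$$

In the other direction,

$$W\log W-W+1\ \ge\ W(\log W-1)_+\ \ge\ \sum_iu_i(\log u_i-1)_+.$$

For any function $\phi$ we have $\sum_{t,y}p(t,y)\,n\,\mathbf E[u_1\phi(u_1)]=\mathbb E\phi(R)$. Hence

$$\mathbb E(\log R-1)_+\le\mathbf ED(\bar p_{TY}\|p_{TY})\le\Gamma(T).$$

The two ends differ by at most $2\,\mathbb E\min\{R,1\}\le2\pi+2n^{-c/2}=\Delta$. ∎

**Lemma 4.** *With probability at least $1-1/n$, every encoder satisfies $\bar I(X;T)=I+O(\epsilon)$ and $\bar I(Y;T)=\mathbf E\bar I(Y;T)+\Delta$.*

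*Proof.* **Step 1: the marginals.** The expected total variation distance between $\bar p_X$ and $p_X$ is at most $\frac12\sqrt{N/n}$, and similarly for $Y$. By McDiarmid's inequality, both distances are at most $\zeta=Ln^{-c/2}$, except with probability $2n^{-3}$. Call this event $\mathcal E$.

On $\mathcal E$, (A3) shows that $H(X)$, $H(X|T)$ and $H(Y)$ are within $O(L^2n^{-c/2})$ of their empirical versions, for every encoder. This proves the first claim.

**Step 2: separating scales.** Let $J$ be the nearest integer to $\iota/\tau$, and put $T^*=(T,J)$. Here $J$ is a function of $(X,T)$ determined by $p$ and $q$. For each outcome of $T^*$, the nonzero encoder probabilities are within a factor $e^\tau=n^{c/4}$ of each other.

Set $j_0=\lceil12/c\rceil$. Under the true law,

$$\Pr(J\ne0)\le\frac{2(I+2)}\tau,\qquad \Pr(|J|\ge j_0)\le\Pr(|\iota|\ge2L)\le\frac{N+1}{n^2}.$$

The last inequality uses $\iota\le\ell(X)$ and $\mathbb Ee^{-\iota}\le1$. On $\mathcal E$, the empirical probabilities $\pi_1,\pi_2$ of these two events exceed the true ones by at most $\zeta$.

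First reveal $J$ clipped to $[-j_0,j_0]$, and then reveal $J$ itself. The chain rule and (A2) give, on $\mathcal E$,

$$0\le\bar I(Y;T^*)-\bar I(Y;T)\le h(\pi_1)+\pi_1\log(2j_0)+\pi_2\log M=\Delta.$$

Off $\mathcal E$ this difference is at most $L$, so its expectation is also $\Delta$. It therefore suffices to show that $\bar H(Y|T^*)$ is uniformly close to its mean.

**Step 3: one outcome.** For a nonzero $g:\mathcal X\to[0,1]$ with support $A$, define

$$z_y=\sum_{i:\,y_i=y}g(x_i),\qquad z=\sum_yz_y,\qquad \Psi(g)=\sum_yz_y\log\frac z{z_y}.$$

The derivative of $\Psi$ in $z_y$ is $\log(z/z_y)$, and $z\le n$. Raising the weight of one sample by $u$, within $[0,1]$, thus increases $\Psi$ by an amount in

$$\big[0,\ u(1+\log(n/u))\big]. \tag{A5}$$

In particular, deleting sample $i$ lowers $\Psi$ by between $0$ and $(L+1)\mathbf 1\{x_i\in A\}$. The value after deletion does not depend on sample $i$. So the increments of the Doob martingale of $\Psi$ are bounded by $L+1$ and have conditional variances at most $(L+1)^2p(A)$. Freedman's (1975) inequality gives, except with probability $2e^{-v}$,

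$$|\Psi(g)-\mathbf E\Psi(g)|\le(L+1)\big(\sqrt{2np(A)v}+v\big).$$

At most $n^{2k}$ functions $g$ have support size $k$ and values that are multiples of $1/n$. Taking $v=5|A|L$, the bound holds for all such functions and all $k$, except with probability $4n^{-3}$.

Rounding an arbitrary $g$ up to this grid preserves its support and, by (A5), changes $\Psi$ by at most $2L+1$. Using $N/n\le n^{-c}$, we conclude that all $g$ satisfy

$$\frac1n|\Psi(g)-\mathbf E\Psi(g)|\le O(L^2n^{-c/2})\left(p(A)+\frac{|A|}N\right). \tag{A6}$$

**Step 4: all outcomes.** Write the encoder of $T^*$ as $q^*(t|x)=w_tg_t(x)$, where $w_t=\max_xq^*(t|x)$, and let $A_t$ be the support of $g_t$. Then

$$\bar H(Y|T^*)=\frac1n\sum_tw_t\Psi(g_t).$$

By Step 2, $\sum_tw_t\mathbf 1\{x\in A_t\}\le n^{c/4}$ for every $x$. Summing (A6) with weights $w_t$ gives a total deviation of $O(L^2n^{-c/4})=O(\epsilon)$. ∎

Lemmas 2–4 together prove Theorem 1.

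## Appendix B: Separating a bottleneck variable from its trivial part

We keep the notation of Appendix A. We will use the fact that $I(X;T)\le\mathbb E\log[q(T|X)/\nu(T)]$ for any reference distribution $\nu$.

*Proof of (9).* Put $\alpha_0=\mathbb E[\alpha]$. Let $\nu$ assign $\alpha(x)p(x)$ to the copy of $x$ and $(1-\alpha_0)p(t)$ to $t$. Then

$$I(X;T_\alpha)\le\mathbb E[\alpha\ell]+I(X;T)+(1-\alpha_0)\log\frac1{1-\alpha_0},$$

and the last term is at most $\alpha_0$. One can simulate $T$ from $T_\alpha$, so $I(Y;T_\alpha)\ge I(Y;T)$. Finally, when $T_\alpha$ is a copy of $x$, the fraction in (4) equals $1/(np(x,y))$. ∎

*Proof of Lemma 1.* Let $T^\circ$ equal $T$ off $B$ and a new symbol $*$ on $B$. Take $\rho=\mathbb E[\iota;B]$. The reference distribution $\nu(t)=(1-\pi)p(t)$, $\nu(*)=\pi$ gives

$$I(X;T^\circ)\le I-\rho+h(\pi).$$

The event $B$ depends only on $(X,T)$, so conditioning on it preserves the channel $p(y|x)$. Hence the mutual information between $Y$ and $T$ given this event is at most $\kappa$. Expanding $I(Y;T,\mathbf 1_B)$ in two ways gives

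$$I(Y;T)-\pi\kappa\le I(Y;T^\circ)\le I(Y;T)+h(\pi).$$

By (A1) and (A2), these are the first two claims.

For the third, apply (A4) with $w=p_Y$. On $B$ we have $0<\iota\le\ell(X)$, so convexity gives

$$\big(\iota-\log(np(Y))\big)_+\le\frac{\iota}{\ell(X)}\left(\log\frac1{np(X)p(Y)}\right)_++\frac1{np(Y)}.$$

The last term has mean at most $M/n$. Also,

$$\left(\log\frac1{np(x)p(y)}\right)_+\le\log\left(1+\frac1{np(x,y)}\right)+\left(\log\frac{p(y|x)}{p(y)}\right)_+,$$

and the mean of the right side under $p(y|x)$ is at most $\gamma(x)+\kappa+1$.

Define $\alpha(x)=\mathbb E[\iota\mathbf 1_B\,|\,X=x]/\ell(x)$, with $0/0=0$. Then $0\le\alpha\le1$, $\mathbb E[\alpha\ell]=\rho$ and $\mathbb E[\alpha]\le\pi$. Therefore

$$\Gamma(T)\le\mathbb E[\alpha\gamma]+\pi(\kappa+1)+\Delta\le G(\rho)+\pi\kappa+\Delta.\qquad∎$$

*Proof of Theorem 2.* For the lower bound, let $T$ attain $F(r-\rho)$ and let $\alpha$ attain $G(\rho)$. Reset $\alpha(x)$ to zero wherever $\ell(x)\le\tau$. There are at most $e^\tau$ such inputs, and each has $p(x)\gamma(x)\le M/n$. So $\mathbb E[\alpha\gamma]$ falls by at most $n^{-c/2}$, and now $\mathbb E[\alpha]\le r/\tau$. By (9) and Theorem 1,

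$$\bar I(X;T_\alpha)\le r+O(\epsilon)(1+r),\qquad \bar I(Y;T_\alpha)\ge F(r-\rho)+G(\rho)-O(\epsilon)(1+r).$$

The lower bound follows because $\bar F$ is 1-Lipschitz.

For the upper bound, let $T$ attain $\bar F(r)$. Theorem 1 and Lemma 1 give, with $\eta=O(\epsilon+\kappa/L)(1+r)$,

$$\bar F(r)\le F(I(X;T^\circ))+G(\rho)+\eta,\qquad I(X;T^\circ)+\rho\le r+\eta.$$

The bounds in (10) hold for every $p$ and imply $\gamma\le\ell+M/n$. Scaling $\alpha$ down then shows that $G(\rho'+u)\le G(\rho')+u+M/n$. We may therefore lower the arguments of $F$ and $G$ until their sum is at most $r$, at a cost of at most $\eta+M/n$. ∎

*Proof of Theorem 3.* We approximate a true optimum by sampling its outcomes. For $f:\mathcal X\to[0,\infty)$, let

$$e_X(f)=\mathbb E[f\log f]-\mathbb Ef\,\log\mathbb Ef,$$

and let $e_Y(f)$ be the same expression for $\mathbb E[f(X)|Y]$. Both are homogeneous of degree one, and $0\le e_Y\le e_X$. Summing them over the columns $q(t|\cdot)$ of an encoder gives $I(X;T)$ and $I(Y;T)$. A column with mean $u$ contributes at most $h(u)$ to either sum.

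Start from a true optimum at rate $r$ and form $T^\circ$ as above. Apart from $*$, its columns are $p(t)f_t$, where $f_t=e^\iota\mathbf 1\{\iota\le\tau\}$. Since $\mathbb Ef_t\le1$, we have $e_X(f_t)\le\tau+1$. So the numbers $f_t(x)$, $e_X(f_t)$ and $e_Y(f_t)$ all lie in $[0,n^{c/4}]$.

Draw $k=\lfloor n^{3c/4}\rfloor-2$ independent outcomes $t_j\sim p(t)$. By Hoeffding's inequality and a union bound, there is a draw for which all $N+2$ sample averages of these numbers are within $1/L$ of their means.

Define $T'$ by the columns $f_{t_j}/(k(1+1/L))$, together with one column holding the remaining probability. This is a valid encoder, and the last column has mean at most $\pi+2/L$. By Lemma 1 and (A2), with $\eta=O(\epsilon+\kappa/L)(1+r)$,

$$I(X;T')\le r+\eta,\qquad I(Y;T')\ge F(r)-\eta.$$

Theorem 1 gives the same bounds for $\bar I$. Erasing $T'$ with a fixed probability uses one more outcome and scales both informations by the same factor. This enforces $\bar I(X;T')\le r$ at a further loss of $O(\eta)$.

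The maximizer $T$ in the theorem thus has $\bar I(Y;T)\ge F(r)-O(\eta)$. By (5) and (8), it also has

$$\bar I(Y;T)=I(Y;T)+O(\eta)\le F(r)+O(\eta).\qquad∎$$

## Appendix C: Lower bounds for arbitrary methods

We construct a random nonnegative table $(U_{xy})$ and set $p(x,y)=U_{xy}/\sum U$. Given the table, let $C_{xy}$ be independent Poisson counts with means $4nU_{xy}/(NM)$.

In all our constructions $\sum U\ge NM/2$ with probability $1-o(1)$, and then there are at least $n$ counts with probability $1-o(1)$. The first $n$ counted pairs, in random order, are independent samples from $p$. Any method that uses $n$ samples can therefore be run on $(C_{xy})$, up to an event of probability $o(1)$.

**Lemma 5.** *Suppose that $\log(NM/n)\ge L^{3/4}$. There are random variables $U^0,U^1$ with values in $[0,NM/n]$ such that:*

1. *They have a common mean $\mu\in[1,1+8/L]$.*
2. *Always $U^0\ge1$. Either $U^1=0$ or $U^1\ge v_1$, where $\log v_1=\log(NM/n)-O(\sqrt L\log L)$.*
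3. *The laws of the corresponding Poisson counts are within $n^{-3}$ in total variation.*

*Proof.* Put

$$k=\lceil3\sqrt L\rceil,\qquad \Lambda=\frac{NM}{8n}e^{-\sqrt L},\qquad v_j=\Lambda L^{j-k}\quad(1\le j\le k).$$

On the nodes $0<1<v_1<\dots<v_k$, consider the divided-difference weights $\sigma(u)=\prod_{u'\ne u}(u-u')^{-1}$. They alternate in sign and annihilate polynomials of degree at most $k$.

Let $U^0$ and $U^1$ have laws proportional to $|\sigma|$ on $\{1,v_2,v_4,\dots\}$ and on $\{0,v_1,v_3,\dots\}$, respectively. Their first $k$ moments agree, and item 2 holds. For $j\ge2$,

$$\frac{v_j|\sigma(v_j)|}{|\sigma(1)|}=\prod_{i\ne j}\frac{v_i-1}{|v_i-v_j|}\le\prod_{i\ne j}\frac1{|1-L^{j-i}|}\le2\left(\frac2L\right)^{j-1}.$$

Summing over $j$ gives $\mathbb EU^0\le1+8/L$, which is item 1.

The Poisson mean $\xi$ is at most $\frac12e^{-\sqrt L}$ in both cases. Expand $e^{-\xi}\xi^m/m!$ in powers of $\xi$. The terms of degree at most $k$ have equal expectations. Summing the remaining terms over $m$ bounds the $\ell_1$ distance between the two laws by

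$$\sum_{i>k}\frac{e^{-i\sqrt L}}{i!}\le e^{-k\sqrt L}\le n^{-3}.\qquad∎$$

*Proof of the lower bounds in Theorem 4.* Whenever $s>0$ we have $\log N\ge cL$. So if $\log(NM/n)<L^{3/4}$, then $s=o(1)$ and there is nothing to prove. Assume otherwise.

**Two ensembles.** Let $\theta$ be either $0$ or $L^{-1/2}$. Put each input in a hidden set $S$ independently with probability $\theta$. Fill the rows in $S$ with independent copies of $U^1$, and the other rows with independent copies of $U^0$.

All entries have mean $\mu$ and are at most $n^{-c}\min\{N,M\}$. By Chernoff's bound, with probability $1-o(1)$:

- all row sums are $(1\pm1/L)\mu M$;
- all column sums are $(1\pm1/L)\mu N$;
- $\theta N/2\le|S|\le2\theta N$.

Call such a table typical. By Lemma 5, for every fixed $S$, the law of the counts is within $NM/n^3\le1/n$ of their law for $S=\emptyset$.

**An upper bound on prediction.** Fix a typical table and any encoder. Let $q_0$ be the unweighted average of the distributions $q(\cdot|x)$, and put $d_x=D(q(\cdot|x)\|q_0)$. Since $p(x)\ge1/(2N)$,

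$$\frac1N\sum_xd_x\le\frac1N\sum_xD\big(q(\cdot|x)\,\|\,p_T\big)\le2I(X;T). \tag{C1}$$

Write $p(x,y)=\mathbf 1\{x\notin S\}/\sum U+p'(x,y)$. The remainder $p'$ is nonnegative. Its row sums are $O(1/(LN))$ outside $S$ and at most $2/N$ inside $S$.

Accordingly, $p(T|y)$ is a mixture of the individual distributions $q(\cdot|x)$ and their unweighted average over $x\notin S$. That average is at most $q_0N/(N-|S|)$ pointwise. By convexity of the divergence,

$$I(Y;T)\le\sum_yp(y)D\big(p(T|y)\,\|\,q_0\big)\le O(\theta)+O(1/L)\,I(X;T)+\frac2N\sum_{x\in S}d_x. \tag{C2}$$

In particular, typical tables with $\theta=0$ have $F(r)=o(1)$.

**A trivial solution with real prediction.** Now let $\theta=L^{-1/2}$. Let $T$ copy $X$ with a fixed probability when $X\in S$, and be constant otherwise. Choose the total copying probability to be $\alpha_0=r/\log(2eN)$. This is possible for typical tables because $\alpha_0=O(r/L)$ is much smaller than $\theta$. By (9), $I(X;T)\le r$.

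For $x\in S$, every possible label has $p(y|x)\ge v_1/(2M)$, while $p(y)\le2/M$. Hence

$$F(r)\ge\alpha_0\log(v_1/4)=sr-o(1). \tag{C3}$$

**Estimation.** The output of any estimator has the same law in the two ensembles, up to $o(1)$ in total variation. It falls on one side of $sr/2$ with probability at least $1/2-o(1)$ in both. By (C2) and (C3), its error is then at least $sr/2-o(1)$ in one of them. Averaging over that ensemble yields the required $p$.

**Learning.** Take $\theta=L^{-1/2}$. The joint law of $S$ and the returned encoder is within $o(1)$ of a law under which they are independent. Under independence, Markov's inequality shows that the event

$$\frac1N\sum_xd_x\le2r\quad\text{and}\quad\frac1N\sum_{x\in S}d_x>\sqrt\theta$$

has probability at most $2r\sqrt\theta$. By (C1) and (C2), with probability $1-o(1)$ the encoder either exceeds rate $r$ or has $I(Y;T)=o(1)$. Together with (C3), averaging over typical tables yields the required $p$. ∎

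**Lemma 6.** *In the setting of Theorem 5, both tasks need $N^{1-o(1)}$ samples.*

*Proof.* It suffices to use only $M=\lceil e^r\rceil$ labels and to rule out $n=\lfloor N^b\rfloor$ for each fixed $b\in(1/2,1)$.

For estimation, fill the entire table with independent copies of $U^0$, or with independent copies of $U^1$. Lemma 5 applies, and the two laws of the counts are within $NM/n^3=o(1)$. The entries are at most $NM/n$, so all column sums are again $(1\pm1/L)\mu N$ with probability $1-o(1)$.

In the first ensemble, $p$ is then within $O(1/L)$ of the uniform distribution. By (A3), $F(r)\le I(X;Y)=o(1)$.

In the second, an entry is nonzero with probability at most $\mu/v_1=o(1)$. The entries that share their row with another nonzero entry therefore have expected total $o(NM)$. With probability $1-o(1)$, $p$ is within $o(1)$ of a distribution with the same input marginal under which $Y=f(X)$ and $H(Y)=\log M-o(1)$. That distribution has IB curve $\min\{r,H(Y)\}$, attained by erased copies of $f(X)$ (Kolchinsky et al., 2019). Applying (A3) to the same encoder gives $F(r)\ge r-o(1)$. As before, no estimator can have accuracy $\delta<r/2$ with probability $2/3$.

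For learning, let $X$ be uniform and let $Y=f(X)$ for a uniformly random function $f$. Then $F(r)=r-o(1)$ with probability $1-o(1)$. Obtain $f'$ by redrawing the labels of the sampled inputs. This changes the distribution by at most $n/N$, so by (A3) it changes $I(Y;T)$ by $o(1)$ for every encoder.

The function $f'$ is uniform and independent of the returned encoder. For a fixed encoder with $I(X;T)\le r$, compare the label with the uniform distribution and apply Jensen's inequality over $f'$. This gives

$$\mathbb E_{f'}\,I(f'(X);T)\le\mathbb E\log\left(1+\frac{Me^\iota}N\right)\le\frac M{\sqrt N}+\frac{2(r+2)\log(1+M)}{\log N}=o(1).$$

The second inequality splits at $\iota=\frac12\log N$ and uses $\iota\le\log N$ and $\mathbb E|\iota|\le r+2$. By Markov's inequality, with probability $1-o(1)$ the returned encoder either exceeds rate $r$ or falls short of $F(r)$ by $r-o(1)$. ∎
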